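# Incremental Feature Importance of a Model in Training: A Three-Halves Law for Reused Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental permutation feature importance (iPFI) explains an online model by replacing a feature of the newest observation with a value taken from an earlier one. The model has already been trained on that earlier observation. We ask how much accuracy this reuse must cost. For a learner with $b$ bits of memory that has seen $t$ observations, iPFI can have constant bias under geometric sampling, and bias of order nearly $\sqrt{b/t}$ under uniform sampling. We give a model-agnostic estimator that reweights its reservoir by playing a zero-sum game. With smoothing parameter $\alpha$, its error is $O(\sqrt\alpha+(b/t)^{3/2})$ for every one-pass learner, without knowledge of $b$. The exponent $3/2$ is optimal among all black-box explainers, and we determine the minimax error up to a factor $\sqrt{\log(et/b)}$. If the learner outputs $b$-bit models but may revisit past data, the optimal exponent is $1$.

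## 1 Introduction

A fraud detector or demand forecaster that learns from a data stream changes with every observation, and its explanations have to keep up. Permutation feature importance (PFI; Breiman 2001) scores a feature by how much the loss grows when its value is taken from another observation. Fumagalli et al. (2022) made this score incremental. Their estimator iPFI inserts a feature value from a stored observation, the *donor*, into the newest observation, the *recipient*. It then smooths the loss differences over time.

Ordinary test-then-train evaluation is valid because a loss needs one unseen observation, and the stream supplies one per model. PFI needs two. The second is drawn from the model's own training data. An operator who can copy the model, or postpone its updates, can avoid this. An explainer that only queries the live model cannot. We ask how accurate such an explainer can be.

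Generalization bounds suggest an error of order $\sqrt{b/t}$, and a standard bias correction suggests $b/t$. For learners that read the stream once, the contribution of reuse can be reduced to $(b/t)^{3/2}$.

**Contribution.**

- We show that both sampling strategies of iPFI can assign importance to pure noise when the model is trained on the explained stream (Theorem 1).
- We introduce *reweighted iPFI*, whose error is $O(\sqrt\alpha+(b/t)^{3/2})$ for every one-pass learner with $b$ bits. It stores $O(\alpha^{-2/3})$ observations and assumes no stability or smoothness of the model (Theorem 3).
- We prove lower bounds for all explainers, whatever their storage and number of queries. They show that the exponent $3/2$ is optimal, and that learners with access to past data are strictly harder to explain (Theorems 2 and 4).

**Related Work.** The bias analysis of Fumagalli et al. (2022) treats each loss difference as unbiased, which is correct for model sequences independent of the stream. The guarantees for iSAGE (Muschalik et al. 2023) assume a constant model. In the batch setting, Fisher, Rudin, and Dominici (2019) give uniform bounds for PFI. Karakulev and Singh (2027) obtain minimax rates for other importance measures using held-out data. The loss estimator of Pardeshi, Wilder, and Singh (2025) evaluates each model on two unseen observations, which our protocol excludes.

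The closest guarantees for trained models are online-to-batch bounds for pairwise losses (Wang et al. 2013; Kar et al. 2013) and information bounds (Xu and Raginsky 2017). For general bounded losses and $b$-bit models, these arguments give order $\sqrt{b/t}$. We know of no earlier result with exponent $3/2$, or of an earlier separation between one-pass and replay learners for this task.

Several ingredients are borrowed. Identity (1) below is the usual doubly robust identity (Robins et al. 2008). Its second-order error is optimal in structure-agnostic batch models (Balakrishnan, Kennedy, and Wasserman 2023). Jiang and Huang (2020) and Ghassami et al. (2021) use such identities as minimax objectives. Our updates are online gradient steps (Zinkevich 2003). Lemma 2 is a subsampling argument in the spirit of Nisan and Zuckerman (1996), and Lemma 3 works through successive conditional laws as Marton (1986) does. The lower bounds use Bloom's (1970) filter and simulation by rejection sampling (Harsha et al. 2010). They also use the idea of hiding a function outside the sample (Hardt and Ullman 2014).

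## 2 Global Feature Importance of a Model in Training

Let $Z_s=(X_s,Y_s)$, $s\ge1$, be iid with law $P$ on a standard Borel space $\mathcal X\times\mathcal Y$. Fix a loss $\ell$ with values in $[0,1]$ and a feature set $S$ with complement $\bar S$. For a model $h$, a recipient $z=(x,y)$ and a donor $z'=(x',y')$, put

$$g_h(z,z'):=\ell\big(h(x^{(\bar S)},x'^{(S)}),y\big).$$

For signed measures we write $g_h(\mu,\nu):=\iint g_h\,d\mu\,d\nu$, and we identify a point with its Dirac measure. The feature importance of $h$ is

$$\phi(h):=g_h(P,P)-\mathbb E_{Z\sim P}\,g_h(Z,Z).$$

**Protocol.** The model $h_s$ is computed from $Z_1,\dots,Z_{s-1}$, and $g_s:=g_{h_s}$. At step $s$ the explainer sees $Z_s$ and evaluates $h_s$ at finitely many inputs of its choice. The learner then receives $Z_s$, and $h_s$ is no longer available. At time $t$ the explainer estimates the smoothed importance

$$\Phi_t:=\sum_{s=1}^t w_s\,\phi(h_s),\qquad w_s:=\alpha(1-\alpha)^{t-s}.$$

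This target isolates estimation error from the lag $\Phi_t-\phi(h_t)$, which does not depend on the explainer.

**Learners.** We consider two classes.

- A *one-pass learner with $b$ bits* has a state $M_s\in\{0,1\}^b$ that is a function of $(s,M_{s-1},Z_s)$. Its model $h_{s+1}$ is a function of $(s,M_s)$.
- A *replay learner with $b$ bits* chooses $h_s$ as any function of $Z_1,\dots,Z_{s-1}$ that takes at most $2^b$ values.

The first class is contained in the second. Only data-dependent memory is counted. A random seed independent of the data is free, since we may condition on it.

Throughout, $0<\alpha<1$, $1\le b\le t$, and $t\ge C_0\alpha^{-4/3}$ for a sufficiently large absolute constant $C_0$. We set

$$\eta:=b/t,\qquad \Lambda:=\log(e/\eta).$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

## 3 Incremental Estimation with Reused Observations

Each estimator below has the form $\hat\phi_s=(1-\alpha)\hat\phi_{s-1}+\alpha\hat\lambda_s$ with $\hat\phi_0=0$. All proofs are in the supplement.

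### 3.1 Bias of the Existing Sampling Strategies

iPFI uses $\hat\lambda_s=g_s(Z_s,Z_r)-g_s(Z_s,Z_s)$ for a random index $r<s$. Uniform sampling draws $r$ uniformly. Geometric sampling with a reservoir of size $L$ gives each $r>L$ the probability $L^{-1}(1-L^{-1})^{s-r-1}$.

**Theorem 1 (Bias for a Trained Model).** *In each of the following cases there are a distribution with $\phi(h)=0$ for all $h$ and a one-pass learner with the stated property.*

*(a) Under geometric sampling, the learner has $O(L\log 2L)$ bits, and $\mathbb E\hat\lambda_s\ge1/16$ for all $s>2L$.*

*(b) Under uniform sampling and for $b\ge C_0\log t$, the learner has $b$ bits, and $\mathbb E\hat\lambda_s\gtrsim\sqrt{\eta/\Lambda}$ for $t/2<s\le t$.*

The learner in (a) is a sliding-window lookup of a categorical feature. With $K\ge8L$ categories, any two of its models differ on a set of probability at most $2L/K$, yet the bias stays at least $1/16$. Hence the bias bound for slowly changing models in Fumagalli et al. (2022, Theorem 4) does not extend to models trained on the stream.

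### 3.2 Corrected and Reweighted iPFI

**Frozen reservoir.** We maintain a uniform reservoir of $2L$ observations (Vitter 1985). At each time $n\ge4L$ that is a power of two, we copy it, shuffle it, and split it into recipients $U_1,\dots,U_L$ and donors $V_1,\dots,V_L$. This copy is used during the *epoch* $n<s\le2n$. Before the first epoch, $\hat\lambda_s:=0$.

For weights $a,c\in[0,2]^L$ define

$$\mu_a:=\frac1L\sum_i a_i\delta_{U_i},\qquad \nu_c:=\frac1L\sum_j c_j\delta_{V_j},\qquad \|a\|^2:=\frac1L\sum_i a_i^2,$$

and let $1$ denote the all-ones vector. Bilinearity gives

$$g(P,\nu_c)+g(\mu_a,P)-g(\mu_a,\nu_c)=g(P,P)-g(P-\mu_a,P-\nu_c).\tag{1}$$

Each term on the left contains $P$ at most once, so one unseen observation suffices to estimate it.

**Corrected iPFI.** With independent uniform indices $i,j$, drawn anew at each step, set

$$\hat\lambda_s:=g_s(Z_s,V_j)+g_s(U_i,Z_s)-g_s(U_i,V_j)-g_s(Z_s,Z_s).$$

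**Reweighted iPFI.** Suppose one player chooses $a$ to maximize (1) and another chooses $c$ to minimize it. If some $\mu_a$ behaved like $P$, the first player could secure the value $g(P,P)$ against every $c$. The same holds for the second player. Two no-regret players would then earn the correct value on average, even if neither ever finds such weights.

We therefore draw a uniform permutation $\pi$ of $\{1,\dots,L\}$ at each step and use the payoff

$$F_s(a,c):=g_s(Z_s,\nu_c)+g_s(\mu_a,Z_s)-\frac1L\sum_i a_ic_{\pi(i)}\,g_s(U_i,V_{\pi(i)})-\|a-1\|^3+\|c-1\|^3 .$$

The cubic penalties limit how far either player can exploit the part of $P$ that the reservoir misses.

> **Algorithm 1: reweighted iPFI at step $s$**
>
> 1. If an epoch begins, set $a_s\gets1$ and $c_s\gets1$.
> 2. Draw $\pi$ and set $\hat\lambda_s\gets F_s(a_s,c_s)-g_s(Z_s,Z_s)$.
> 3. $\hat\phi_s\gets(1-\alpha)\hat\phi_{s-1}+\alpha\hat\lambda_s$.
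> 4. $a_{s+1}\gets\operatorname{clip}_{[0,2]}\big(a_s+\sqrt\alpha\,\nabla_aF_s(a_s,c_s)\big)$.
> 5. $c_{s+1}\gets\operatorname{clip}_{[0,2]}\big(c_s-\sqrt\alpha\,\nabla_cF_s(a_s,c_s)\big)$.

Gradients refer to the inner product of $\|\cdot\|$, so they are $L$ times the vectors of partial derivatives. One step costs $3L+1$ model evaluations.

### 3.3 Theoretical Results on the Estimation Error

**Theorem 2 (Corrected iPFI).** *Let $t\ge16L$. For every $P$ and every replay learner with $b$ bits,*

$$\mathbb E|\hat\phi_t-\Phi_t|\lesssim\sqrt\alpha+\eta+L^{-1/2}.$$

**Theorem 3 (Reweighted iPFI).** *Let $t\ge16L$. For every $P$ and every one-pass learner with $b$ bits,*

$$\mathbb E|\hat\phi_t-\Phi_t|\lesssim\sqrt\alpha+\eta^{3/2}+L^{-3/4}.$$

*In particular, $L=\lceil\alpha^{-2/3}\rceil$ gives error $O(\sqrt\alpha+\eta^{3/2})$ for all $b$ simultaneously.*

The proof shows that changing the weights by about $\sqrt\eta$ turns the reservoir into a valid sample of $P$, except for a missing part of mass about $\eta$. The remaining error is the product of these two quantities. For a one-pass learner the same weights work throughout an epoch, because all of its models depend on the reservoir through a single state. A replay learner can invalidate the weights at every step.

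Let $\mathcal R_{\rm one}$ and $\mathcal R_{\rm replay}$ denote the infimum over explainers of the supremum of $\mathbb E|\hat\phi_t-\Phi_t|$ over $P$ and over $b$-bit learners of the respective class. Here we take $\mathcal X=[0,1]^2$, $\mathcal Y=\{0,1\}$, $S=\{2\}$ and the 0–1 loss. The explainer may know $\alpha,b,t$ and use unlimited storage and computation.

**Theorem 4 (Minimax Error).**

$$\Lambda^{-1/2}\min\{\sqrt\eta,\ \sqrt\alpha+\eta^{3/2}\}\ \lesssim\ \mathcal R_{\rm one}\ \lesssim\ \min\{\sqrt\eta,\ \sqrt\alpha+\eta^{3/2}\},$$

$$\mathcal R_{\rm replay}\ \asymp\ \min\{\sqrt\eta,\ \sqrt\alpha+\eta\}.$$

*The upper bounds hold for every feature space and every loss with values in $[0,1]$.*

The hard one-pass learner mirrors the upper bound. It marks a region of recipients that has mass about $\eta$ and contains no past observation. On that region it applies a function of the donor whose past average is off by about $\sqrt{\eta/\Lambda}$. The learners in the lower bounds are worst-case constructions whose fixed programs depend on the support of $P$.

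**Summary.** With a copy of $h_s$, smoothing the unbiased terms $g_s(Z_s,Z_{s+1})-g_s(Z_s,Z_s)$ gives error $O(\sqrt\alpha)$. The table shows how much learner memory is compatible with that accuracy when no copy is available, up to logarithmic factors.

| Estimator | Learner | Effect of reuse | Admissible $b/t$ |
|---|---|---|---|
| iPFI, uniform sampling | one-pass | at least $\eta^{1/2}$ | at most $\alpha$ |
| corrected iPFI | replay | $\eta$ | $\alpha^{1/2}$ (optimal) |
| reweighted iPFI | one-pass | $\eta^{3/2}$ | $\alpha^{1/3}$ (optimal) |

## 4 Conclusion and Future Work

The donors of iPFI are training data, and this can distort its explanations permanently. Reweighting them online reduces the effect to $(b/t)^{3/2}$, and no black-box explainer achieves a better exponent. The upper bounds use only that $g_s$ is a bounded kernel. They therefore also apply to test-then-train estimation of other pairwise risks, such as the ranking error.

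A factor $\sqrt\Lambda$ remains between our one-pass bounds. It comes from storing counters, and the lower bounds of Braverman, Garg, and Woodruff (2020) suggest that this cost may be real. Our results concern iid streams, and we have not evaluated the estimators empirically. Under concept drift a frozen reservoir becomes outdated, so its age would have to be balanced against the effect of reuse.

---

# Technical Supplement

## A Proofs

The weights $w_s$ increase in $s$ and satisfy $w_s\le\alpha$, $\sum w_s\le1$ and $\sum w_s^2\le\alpha$. Since $\alpha\ge t^{-3/4}$,

$$\sum_{s\le t/2}w_s\le e^{-t^{1/4}/2}\lesssim t^{-1/2}\le\min\{\sqrt\alpha,\sqrt\eta\}.\tag{2}$$

We use the convention $\operatorname{sign}0=1$.

### A.1 Proof of Theorem 1

**Lemma 1.** *(i) There is an absolute $\gamma_1\in(0,1/4]$ such that, for $1\le k\le k_0:=\lfloor\gamma_1b/\Lambda\rfloor$, at most $2^{b/3}$ vectors in $\mathbb Z^k$ have $\ell_1$-norm at most $t$.*

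*(ii) In each of $m$ independent rounds, with probability $\rho$, add a uniform sign to a uniformly chosen counter among $D_1,\dots,D_k$, all starting at zero. If $\rho m\ge k$, then $D:=\sum_j|D_j|$ satisfies $\mathbb ED\ge\frac12\sqrt{\rho mk}$.*

*Proof.* (i) The number of vectors is at most $2^k\binom{t+k}{k}\le(4et/k)^k$. The logarithm of the last expression increases for $k\le t$. At $k=\gamma_1b/\Lambda$ it is at most $\gamma_1b\,(2+\log(4/\gamma_1))$, so a small $\gamma_1$ suffices.

(ii) With $v=\rho m/k\ge1$, we have $\mathbb ED_1^2=v$ and $\mathbb ED_1^4\le v+3v^2\le4v^2$. Hölder's inequality gives $\mathbb E|D_1|\ge v^{3/2}/(4v^2)^{1/2}=\sqrt v/2$. ∎

*Proof of Theorem 1.* In both examples $X^{(1)}$ is constant and $X^{(2)}$ is independent of $Y$. Hence $\phi\equiv0$ for $S=\{2\}$. We use the 0–1 loss.

(a) Let $X^{(2)}$ be uniform on $K\ge8L$ values and let $Y\sim\mathrm{Ber}(1/4)$. The learner stores the last $L$ observations. It predicts the most recent stored label for the queried value, or $0$ if that value is not stored. For $K=8L$ this takes $O(L\log2L)$ bits.

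Given all features and the donor index, the expected loss is $3/8$ on a stored value and $1/4$ otherwise. The donor is among the last $L$ observations with probability $1-(1-1/L)^L\ge1-1/e$. The value $X_s^{(2)}$ is stored with probability at most $1/8$. Thus $\mathbb E\hat\lambda_s\ge\frac18(1-\frac1e-\frac18)\ge\frac1{16}$.

(b) Here $k:=k_0$ lies in $[1,t/4]$. Let $Y=0$, and let $X^{(2)}=(J,\xi)$ be uniform on $\{1,\dots,k\}\times\{\pm1\}$. The learner adds $\xi$ to $D_J$ and predicts $\mathbf 1\{\xi=\operatorname{sign}D_J\}$. Up to time $t$ it needs at most $b$ bits, by Lemma 1(i).

A new observation has mean loss $1/2$, while exactly $(s-1+D)/2$ past observations have loss $1$. By Lemma 1(ii),

$$\mathbb E\hat\lambda_s=\frac{\mathbb ED}{2(s-1)}\ge\frac14\sqrt{k/t}.\qquad∎$$

### A.2 Reweighting a Sample of Training Data

In this subsection, $M$ is any random variable with at most $2^b$ values that is jointly distributed with $Z_1,\dots,Z_n$, where $n\ge4L$. Let $T_1,\dots,T_n$ be these observations in an independent uniformly random order, and put

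$$\zeta:=b/n+L^{-1/2}.$$

Let $q_i$ be the $P$-density of the conditional law of $T_i$ given $(M,T_{<i})$. Its Kullback–Leibler divergence from $P$ is

$$\kappa_i=\int\psi(q_i)\,dP,\qquad\psi(q):=q\log q-q+1.$$

**Lemma 2.** *For $i\le2L$, $(\mathbb E\kappa_i^2)^{1/2}\le6b/n$.*

*Proof.* Write $p(m\mid T_{<i})=\mathbb P(M=m\mid T_{<i})$ and $\iota=-\log p(M\mid T_{<i})$. By Bayes' rule, the conditional law of $(T_i,\dots,T_n)$ given $(M,T_{<i})$ has density at most $e^\iota$ with respect to $P^{\otimes(n-i+1)}$. Its divergence from that product measure is therefore at most $\iota$.

The conditional law is exchangeable, so all its marginals have density $q_i$. Divergence from a product measure is at least the sum of the marginal divergences. Hence $\kappa_i\le\iota/(n-i+1)\le2\iota/n$.

Finally, $M$ has at most $2^b$ values, so $\mathbb P(\iota>b\log2+u)\le e^{-u}$. This gives $(\mathbb E\iota^2)^{1/2}\le b\log2+\sqrt2\le3b$. ∎

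**Lemma 3.** *Let $I$ be $\{1,\dots,L\}$ or $\{L+1,\dots,2L\}$. Let $\mathcal G$ be generated by $M$ and the $T_i$ preceding $I$. For $i\in I$ put $a_i:=\min\{2,1/q_i(T_i)\}$. Then*

$$P-\frac1L\sum_{i\in I}a_i\delta_{T_i}=R+\Xi$$

*for a random measure $R$, of total mass $|R|$, and a random signed measure $\Xi$ such that:*

*(i) $0\le R\le P$ and $\mathbb E|R|^2\lesssim\zeta^2$;*

*(ii) $\mathbb E[\Xi(f)^2\mid\mathcal G]\le2P(f^2)/L$ for every bounded function $f$ determined by $\mathcal G$;*

*(iii) $\mathbb E\|a-1\|^4\lesssim\zeta^2$.*

*Proof.* Define

$$R:=\frac1L\sum_{i\in I}(1-2q_i)_+\,P,\qquad \Xi:=\frac1L\sum_{i\in I}\big(\min\{1,2q_i\}\,P-a_i\delta_{T_i}\big).$$

The decomposition and $0\le R\le P$ are immediate. Let $\bar\kappa$ be the average of $\kappa_i$ over $I$.

(i) The tangent to $\psi$ at $1/e$ gives $\psi(q)\ge1-1/e-q$. Since also $\psi\ge0$, we get $(1-2q)_+\le2\psi(q)$. Thus $|R|\le2\bar\kappa$, and Lemma 2 applies.

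(ii) Given $(M,T_{<i})$, the variable $a_if(T_i)$ has mean $\int\min\{1,2q_i\}f\,dP$. Its second moment is $\int\min\{4q_i,1/q_i\}f^2dP\le2P(f^2)$. So $\Xi(f)$ is an average of $L$ martingale differences, each with conditional variance at most $2P(f^2)$.

(iii) For all $q\ge0$,

$$q\,(\min\{2,1/q\}-1)^2\le6(1-\sqrt q)^2\le6\psi(q).$$

Indeed, for $q\ge1/2$ the left side equals $(1-\sqrt q)^2(1+q^{-1/2})^2$, and $(1+\sqrt2)^2<6$. For $q<1/2$ it equals $q<1/2<6(1-2^{-1/2})^2$. The second inequality follows from $\log\sqrt q\ge1-1/\sqrt q$.

Hence $\|a-1\|^2$ is at most $6\bar\kappa$ plus an average of $L$ martingale differences bounded by $1$. Its second moment is $O((b/n)^2+1/L)$. ∎

The truncation is what makes the missing mass in (i) linear in $\bar\kappa$. Without reweighting, Pinsker's inequality would give only $\sqrt{\bar\kappa}$.

**Proposition 1.** *Let $(U,V)$ be the reservoir frozen at time $n$. There are $a^*,c^*\in[0,2]^L$, both functions of $(M,U,V)$, with*

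$$\mathbb E\|a^*-1\|^4+\mathbb E\|c^*-1\|^4\lesssim\zeta^2,$$

*such that the following holds for every $[0,1]$-valued kernel $g$ determined by $M$. The quantities*

$$d:=g(P-\mu_{a^*},P-\nu_1),\qquad \epsilon:=\Big(\frac1L\sum_j g(P-\mu_{a^*},V_j)^2\Big)^{1/2},$$

$$d':=g(P-\mu_1,P-\nu_{c^*}),\qquad \epsilon':=\Big(\frac1L\sum_i g(U_i,P-\nu_{c^*})^2\Big)^{1/2}$$

*satisfy $\mathbb E|d|+\mathbb E|d'|\lesssim\zeta^{3/2}$ and $\mathbb E\epsilon^2+\mathbb E\epsilon'^2\lesssim\zeta^2$.*

*Proof.* Regard $(V_1,\dots,V_L,U_1,\dots,U_L)$ as $(T_1,\dots,T_{2L})$. Lemma 3 gives $(c^\circ,R^\circ,\Xi^\circ)$ for the first block and $(a^*,R,\Xi)$ for the second. None of these depends on $g$.

Each function $g(\cdot,V_j)$ is determined by $(M,V)$. Therefore

$$\mathbb E\epsilon^2\le2\,\mathbb E|R|^2+4/L\lesssim\zeta^2.$$

Next let $H(z):=g(z,P-\nu_1)$, so that $d=R(H)+\Xi(H)$. Split $H=H_1+H_2$ with

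$$H_1(z):=g(z,R^\circ+\nu_{c^\circ}-\nu_1),\qquad H_2(z):=g(z,\Xi^\circ).$$

Then $\sup|H_1|\le\beta:=|R^\circ|+\|c^\circ-1\|$. Since $|R^\circ|\le1$, we have $\mathbb E\beta^2\lesssim\zeta$. Lemma 3(ii), applied for each fixed $z$, gives $\mathbb EP(H_2^2)\le2/L$. By $R\le P$ and Cauchy–Schwarz,

$$\mathbb E|R(H)|\le\mathbb E\big[|R|\beta\big]+\mathbb E\sqrt{|R|\,P(H_2^2)}\lesssim\zeta^{3/2}+\sqrt{\zeta/L}\lesssim\zeta^{3/2}.$$

The function $H$ is determined by $(M,V)$, and $\mathbb EP(H^2)\lesssim\zeta$. So Lemma 3(ii) also gives $\mathbb E|\Xi(H)|\lesssim\sqrt{\zeta/L}\le\zeta^{3/2}$.

Exchanging the roles of $U$ and $V$ yields $c^*$ and the bounds on $d'$ and $\epsilon'$. ∎

### A.3 Proofs of Theorems 2 and 3

The terms $\hat\lambda_s$ are bounded by an absolute constant, so by (2) we may discard the steps $s\le t/2$. The remaining steps meet at most two epochs, each starting at some $n\ge t/4\ge4L$. Fix one of them, and let $E$ be its intersection with $(t/2,t]$. Then $\zeta\le4\eta+L^{-1/2}\le5$, and it suffices to bound

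$$\mathrm{Err}:=\sum_{s\in E}w_s(\hat\lambda_s-\phi(h_s)).$$

Let $\mathcal F_s$ be generated by the data and the explainer's randomness up to step $s$, including any freezing at time $s$. Bounded martingale differences $m_s$ for this filtration satisfy

$$\mathbb E\Big|\sum_{s\in E}w_sm_s\Big|\lesssim\Big(\sum_sw_s^2\Big)^{1/2}\le\sqrt\alpha.\tag{3}$$

*Proof of Theorem 2.* By (1),

$$\mathbb E[\hat\lambda_s\mid\mathcal F_{s-1}]=\phi(h_s)-g_s(P-\mu_1,P-\nu_1).$$

For each $s$ separately, apply Proposition 1 with $M=h_s$. The last term decomposes as

$$g_s(P-\mu_1,P-\nu_1)=d+g_s(\mu_{a^*}-\mu_1,P-\nu_{c^*})+g_s(\mu_{a^*}-\mu_1,\nu_{c^*}-\nu_1).$$

Its absolute value is at most $|d|+\|a^*-1\|(\epsilon'+\|c^*-1\|)$, which has expectation $O(\zeta)$. Together with (3), this gives $\mathbb E|\mathrm{Err}|\lesssim\sqrt\alpha+\zeta$. ∎

*Proof of Theorem 3.* Apply Proposition 1 once, with $M=M_n$. For $s\in E$, the kernel $g_s$ is determined by $M_n$ and $Z_{n+1},\dots,Z_{s-1}$. The latter observations are independent of $(M_n,U,V)$. Conditioning on them shows that the corresponding quantities $d_s,d_s',\epsilon_s,\epsilon_s'$ obey the bounds of the proposition, with the same $\mathcal F_n$-measurable weights $a^*,c^*$ for all $s\in E$.

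*Regret.* The payoff $F_s$ is concave in $a$ and convex in $c$. Both partial gradients have norm at most $5$: the unpenalized part contributes at most $2$ and the penalty at most $3$. Put $r_s=\|a_s-a^*\|^2\le4$. At the end of an epoch, $a_{s+1}$ denotes the iterate before the reset. Clipping is the projection onto $[0,2]^L$, so

$$F_s(a^*,c_s)-F_s(a_s,c_s)\le\langle\nabla_aF_s(a_s,c_s),a^*-a_s\rangle\le\frac{r_s-r_{s+1}}{2\sqrt\alpha}+\frac{25}2\sqrt\alpha .$$

Since $w_s$ increases, summation by parts gives $\sum_Ew_s(r_s-r_{s+1})\le4\alpha$. The same argument applies to $c$. Hence, on every sample path,

$$\sum_Ew_sF_s(a^*,c_s)-15\sqrt\alpha\ \le\ \sum_Ew_sF_s(a_s,c_s)\ \le\ \sum_Ew_sF_s(a_s,c^*)+15\sqrt\alpha.\tag{4}$$

*Value secured by $a^*$.* By (1),

$$\mathbb E[F_s(a^*,c_s)-g_s(Z_s,Z_s)\mid\mathcal F_{s-1}]=\phi(h_s)-g_s(P-\mu_{a^*},P-\nu_{c_s})-\|a^*-1\|^3+\|c_s-1\|^3 .$$

Writing $P-\nu_{c_s}=(P-\nu_1)+(\nu_1-\nu_{c_s})$ and applying Cauchy–Schwarz gives

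$$|g_s(P-\mu_{a^*},P-\nu_{c_s})|\le|d_s|+\epsilon_s\|c_s-1\|.$$

For $x\ge0$ we have $\epsilon_sx-x^3\le\epsilon_s^{3/2}$. The conditional mean is therefore at least

$$\phi(h_s)-\big(|d_s|+\epsilon_s^{3/2}+\|a^*-1\|^3\big).$$

By Proposition 1 and Jensen's inequality, the bracket has expectation $O(\zeta^{3/2})$. The left inequality in (4), together with (3), now shows that the negative part of $\mathrm{Err}$ has expectation $O(\sqrt\alpha+\zeta^{3/2})$.

*Value secured by $c^*$.* In the same way, the conditional mean of $F_s(a_s,c^*)-g_s(Z_s,Z_s)$ is at most

$$\phi(h_s)+|d_s'|+\epsilon_s'^{\,3/2}+\|c^*-1\|^3.$$

The right inequality in (4) then bounds the positive part of $\mathrm{Err}$. Finally, $\zeta^{3/2}\lesssim\eta^{3/2}+L^{-3/4}$. ∎

### A.4 Proof of Theorem 4

**Upper bounds.** Theorem 2 with $L=\lceil1/\alpha\rceil$ and Theorem 3 give the second entries of the two minima.

For the first entry, store all data. At each step $s>t/2$, let $\hat\lambda_s$ be the average of $g_s(Z_r,Z_{r'})-g_s(Z_r,Z_r)$ over all distinct $r,r'\le s$. For a fixed model this is a U-statistic of order two with a kernel in $[-1,1]$. It deviates from its mean by more than $u$ with probability at most $2\exp(-\lfloor s/2\rfloor u^2/2)$ (Hoeffding 1963). A union bound over the $2^b$ possible models, together with (2), gives error $O(\sqrt\eta)$.

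**Two lemmas for the lower bounds.** An *abstract learner* reads iid items $\omega_1,\omega_2,\dots$ with law $\Pi$ on a finite set $\Omega$. Before step $s$ it outputs a kernel $G_s:\Omega^2\to\{0,1\}$. Its *table* consists of the values $G_s(\omega_r,\omega_{r'})$ for $r\ne r'$ and $r,r'\le s\le t$.

**Lemma 4.** *Fix a prior on $\Pi$ and on an abstract learner in one of the two $b$-bit classes. The minimax error for that class is at least the Bayes risk of estimating $\sum_sw_sG_s(\Pi,\Pi)$ from the table.*

*Proof.* Attach to each item an independent uniform tag in $\{1,\dots,K\}$. Give each possible tagged item $v$ an independent uniform code $\tau(v)\in[0,1]$. The codes are part of the prior and of the learner's fixed program.

The stream presents $v$ as $X=(\tau(v),\tau(v))$ and $Y=0$. For distinct tagged items $v,v'$ with underlying items $\omega,\omega'$, set $h_s(\tau(v),\tau(v')):=G_s(\omega,\omega')$. Set $h_s:=0$ elsewhere. This learner lies in the same class, and $|\phi(h_s)-G_s(\Pi,\Pi)|\le1/K$.

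Given the table, simulate an explainer as follows. Feed it independent uniform codes $u_1,\dots,u_t$. At step $s$, answer a query $(u_r,u_{r'})$ with distinct $r,r'\le s$ from the table, and answer all other queries by $0$.

With probability at least $1-t^2/K$, the $t$ tagged items are distinct. On this event their codes are independent, uniform, and independent of the table. The simulation can then give a wrong answer only if a query contains the code of a tagged item not yet seen. This has probability zero, because those codes are independent of the simulated history and there are finitely many queries. Estimates may be clipped to $[-1,1]$, so letting $K\to\infty$ proves the claim. ∎

The next construction hides a shift in an empirical mean. Let $p$ be uniform on $[0,1]$ and let $\sigma$ be an independent uniform sign. An item has three components:

- a uniform type in $\{1,2\}$;
- an independent uniform bucket $J\in\{1,\dots,k\}$;
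- a mark $\xi\in\{\pm1\}$, which is uniform for type 1 and equals $1$ with probability $p$ for type 2.

Let $D_j$ be the sum of the type-1 marks in bucket $j$ among the first $n$ items. Define

$$f(\omega):=\begin{cases}\mathbf 1\{\xi=\sigma\operatorname{sign}D_J\}&\text{for type 1},\\ \mathbf 1\{\xi=1\}&\text{for type 2}.\end{cases}$$

On a new item, $f$ has mean $\theta:=1/4+p/2$.

**Lemma 5.** *There is an absolute $\gamma_2>0$ such that, for $m\ge0$ and $1\le k\le\gamma_2n/(m+1)$, every estimator based on $f(\omega_1),\dots,f(\omega_{n+m})$ satisfies $\mathbb E|\hat\theta-\theta|\ge\frac1{48}\sqrt{k/n}$.*

*Proof.* We bound the risk for $p$, which is twice that for $\theta$. Among the first $n$ items, let $n_2$ have type 2, and let $Q$ of these have mark $1$. With $D=\sum_j|D_j|$,

$$\Sigma:=\sum_{r\le n}f(\omega_r)=\frac{n-n_2+\sigma D}2+Q .$$

Permuting these items leaves $f$ and $(p,\sigma,n_2,D,Q)$ unchanged. Given the latter, the first $n$ values of $f$ thus form a uniform string with $\Sigma$ ones. We may therefore assume that the estimator is a randomized function of $\Sigma$ and of $m$ further iid $\mathrm{Ber}(\theta)$ values.

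Reveal $(n_2,D)$ as well, and condition on it. Put $\Delta=D/(n_2+2)$. The pair $(\sigma,Q)$ is uniform on $\{\pm1\}\times\{0,\dots,n_2\}$. Given this pair, $p$ is distributed as the $(Q+1)$-th smallest of $n_2+1$ independent uniform variables.

For $0\le i\le n_2-D$, the states $(1,i)$ and $(-1,i+D)$ give the same $\Sigma$. Couple their parameters $p\le p'$ as order statistics of one sample. The spacing $p'-p$ has mean $\Delta$ and second moment

$$\frac{D(D+1)}{(n_2+2)(n_2+3)}\le2\Delta^2.$$

Since $\theta\in[1/4,3/4]$, the laws of the $m$ further values under $p$ and $p'$ have divergence at most $\frac43m(p'-p)^2$. By Pinsker's inequality, their total variation distance is at most $\sqrt m\,(p'-p)$. The risks in the two states therefore sum to at least

$$\mathbb E\big[(p'-p)(1-\sqrt m\,(p'-p))\big]\ge\Delta(1-2\sqrt m\,\Delta).$$

There are at least $(n_2+1)(1-2\Delta)$ such disjoint pairs, and each state has probability $1/(2n_2+2)$. Using $(1-x)_+(1-y)_+\ge1-x-y$ for $x,y\ge0$, we obtain

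$$\mathbb E|\hat p-p|\ge\tfrac12\,\mathbb E\Delta-(1+\sqrt m)\,\mathbb E\Delta^2 .$$

Lemma 1(ii) gives $\mathbb E\Delta\ge\frac16\sqrt{k/n}$. Moreover, $\mathbb E[D^2\mid n_2]\le kn$, and for $n_2\sim\mathrm{Bin}(n,1/2)$,

$$\mathbb E\frac1{(n_2+1)(n_2+2)}\le\frac4{(n+1)(n+2)}.$$

Hence $\mathbb E\Delta^2\le4k/n$. With $\gamma_2=1/(2\cdot96^2)$, the risk for $p$ is at least $\frac1{24}\sqrt{k/n}$. ∎

From now on let $N=\lceil1/\alpha\rceil$, $n=t-N\ge t/2$ and $W=\{n+1,\dots,t\}$. The window $W$ has weight $w(W):=\sum_{s\in W}w_s\ge1-1/e$. In all three constructions, $G_s=0$ for $s\notin W$.

**Construction A: the terms $\sqrt\eta$ and $\sqrt\alpha$.** For $s\in W$ let $G_s(\omega,\omega')=f(\omega')$. The target is $w(W)\theta$, and the table is determined by $f(\omega_1),\dots,f(\omega_t)$.

A replay learner can use any $k\le b$, since its model depends on the data through $k$ signs. A one-pass learner can use any $k\le k_0$, by Lemma 1(i). Take the largest admissible $k\le\gamma_2n/(N+1)$. This last bound is of order $\alpha t$, and it exceeds $1$ when $C_0$ is large. Lemmas 4 and 5 with $m=N$ give

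$$\mathcal R_{\rm replay}\gtrsim\min\{\sqrt\eta,\sqrt\alpha\},\qquad \mathcal R_{\rm one}\gtrsim\min\{\sqrt{\eta/\Lambda},\sqrt\alpha\}.\tag{5}$$

If $k_0=0$, then $\sqrt{\eta/\Lambda}\lesssim t^{-1/2}$. In that case take $k=1$ and replace $\operatorname{sign}D_1$ by $1$, which needs no memory. The values of $f$ are then $t$ iid $\mathrm{Ber}(\theta)$ variables. The standard $t^{-1/2}$ lower bound for a Bernoulli mean proves (5) in this case too.

**Construction B: the term $\eta^{3/2}$.** Assume $\eta\ge\alpha^{1/3}$. Then $b\ge C_0/\alpha\ge6N$ and $b/\Lambda\ge C_0$. Take $k=\min\{k_0,\lfloor\gamma_2n\rfloor\}$, so that $k\gtrsim b/\Lambda$.

Give each item two more independent coordinates: $A$ uniform on $\{1,\dots,t\}$ and $B$ uniform on $\{1,\dots,2N\}$. Define

$$\mathcal A_s:=\{1,\dots,\lfloor b/3\rfloor\}\setminus\{A(\omega_r):r<s\},$$

$$\mathcal B_s:=\{1,\dots,2N\}\setminus\{B(\omega_r):n<r<s\},$$

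and for $s\in W$ let

$$G_s(\omega,\omega'):=\mathbf 1\{A(\omega)\in\mathcal A_s\}\,\mathbf 1\{B(\omega')\in\mathcal B_s\}\,f(\omega').$$

The counters, the set $\mathcal A_s$ and the set $\mathcal B_s$ can be updated online, and each has at most $2^{b/3}$ states. So this is a one-pass learner with $b$ bits.

A table entry $G_s(\omega_r,\omega_{r'})$ vanishes if $r<s$, by its first factor. If $r=s$, then $r'<s$, and the second factor vanishes unless $r'\le n$. The table is therefore determined by the $A$- and $B$-coordinates and by $f(\omega_1),\dots,f(\omega_n)$.

The target equals $\Gamma\theta$, where

$$\Gamma:=\sum_{s\in W}w_s\,\frac{|\mathcal A_s|}t\cdot\frac{|\mathcal B_s|}{2N}.$$

We have $|\mathcal B_s|\ge N$ and $\mathbb E|\mathcal A_s|\ge\lfloor b/3\rfloor(1-1/t)^{t-1}\ge\lfloor b/3\rfloor/e$. Hence $\mathbb E\Gamma\gtrsim\eta$.

Condition on all $A$- and $B$-coordinates. They determine $\Gamma$ and are independent of everything in Lemma 5. That lemma with $m=0$, together with Lemma 4, gives

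$$\mathcal R_{\rm one}\gtrsim\mathbb E\Gamma\cdot\sqrt{k/n}\gtrsim\eta^{3/2}\Lambda^{-1/2}.\tag{6}$$

**Construction C: the term $\eta$.** Assume $\eta\ge\sqrt\alpha$, so that $b\ge C_0\alpha^{-5/6}$. Put $\varepsilon^2=\eta/8$ and $\delta=e^{-b/5}$. An item now consists of independent signs $\xi_{s,i}$ for $s\in W$ and $i\le2^b$.

Under hypothesis $\mathsf H_0$, all signs have mean $0$. Under $\mathsf H_1$, the sign $\xi_{s,i}$ has mean $\varepsilon\sigma_s$, where the $\sigma_s$ are independent uniform signs drawn by the prior. Before step $s\in W$, the learner selects an index $i_s$ and outputs

$$G_s(\omega,\omega'):=\mathbf 1\{\xi_{s,i_s}(\omega)=\xi_{s,i_s}(\omega')\}.$$

This is a replay learner with $b$ bits. The targets under the two hypotheses differ by $w(W)\varepsilon^2/2$. The table is determined by the vectors $(\xi_{s,i_s}(\omega_r))_{r\le s}$ for $s\in W$.

Under $\mathsf H_0$ take $i_s=1$, so that these vectors are independent and uniform.

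Under $\mathsf H_1$, fix $\sigma_s$. The $2^b$ past patterns $(\xi_{s,i}(\omega_r))_{r<s}$ are iid with a product law $Q_1$. Let $Q_0$ be the uniform law on patterns and put $\rho=dQ_0/dQ_1$. The learner scans the patterns, accepts each with probability $\min\{1,2^{-b/2}\rho\}$, and selects the first accepted one. If none is accepted, it takes $i_s=1$. Its seed is part of the prior.

We have $\mathbb E_{Q_0}\rho=(1-\varepsilon^2)^{-(s-1)}\le e^{b/7}$. Markov's inequality gives $Q_0(\rho>2^{b/2})\le\delta$. An accepted pattern has law proportional to $\min\{Q_0,2^{b/2}Q_1\}$, which is within $\delta$ of $Q_0$ in total variation. The probability that nothing is accepted is at most $\exp(-(1-\delta)2^{b/2})\le\delta$.

So for either value of $\sigma_s$, the selected past pattern is within $2\delta$ of uniform. Given $\sigma_s$, the last entry $\xi_{s,i_s}(\omega_s)$ is independent of that pattern and has mean $\varepsilon\sigma_s$. Averaging over $\sigma_s$ shows that the whole vector is within $2\delta$ of uniform.

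The vectors are independent across $s$. The two laws of the table are therefore within $2N\delta\le1/2$ in total variation, for large $C_0$. The two-point bound and Lemma 4 yield

$$\mathcal R_{\rm replay}\gtrsim\eta.\tag{7}$$

**Combining the bounds.** For one-pass learners, use (5) when $\eta\le\alpha^{1/3}$ and (6) otherwise. For replay learners, use (5) when $\eta\le\sqrt\alpha$ and (7) otherwise. This proves both lower bounds of Theorem 4. ∎
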